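# What Video Can Adjust For: A Lyapunov Staircase for Scene-conditioned Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual attribution from video assumes that the frames before an action remove confounding and make potential outcomes independent. We study when a smooth deterministic scene has these properties. Our main theorem gives the optimal forecast of any bounded outcome $n$ steps ahead from a video with pixel noise $e^{-\theta n}$. The forecast converges to a conditional expectation given the fast unstable leaves. This limit does not depend on the length of the video, and it changes only when $\theta$ crosses a Lyapunov exponent. The theorem holds in every dimension, for conservative and dissipative steady states, without ergodicity or uniform hyperbolicity. It yields a necessary and sufficient condition for video adjustment to be valid against an actor who sees more than the camera. For conservative scenes, it also yields cross-world conditional independence whenever the worlds have linearly independent Lyapunov covectors.

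## 1 Introduction

An agent that learns by watching must decide whether an observed action caused an observed outcome. The paper *Video Causal Understanding with Scene-conditioned Counterfactuals* (VCU) expresses this as a retrospective query and identifies it by adjusting for a scene extracted from pre-action frames. Two assumptions carry that argument. Given the scene, the action is independent of the potential outcomes (its Assumption 3.3), and the potential outcomes are independent of each other (its Assumption 3.4).

To see the difficulty, consider a person who nudges a swinging double pendulum, which rings a bell much later. Would the bell have rung without the nudge? Given the exact physical state, both assumptions hold trivially. A camera, however, has finite precision, and the dynamics amplifies the details that it misses. The person may have reacted to those details. The same details also drive both potential outcomes.

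The familiar guide to this situation is the Lyapunov time: an error $\varepsilon$ becomes macroscopic after about $\lambda_{\max}^{-1}\log(1/\varepsilon)$ steps. This tells us when the complete state is lost. Adjustment depends on a finer question, namely which information about a particular outcome survives beyond that time.

In this paper, we answer that question. The key step is a splicing construction. Given two episodes that the camera cannot distinguish, we construct a third, statistically typical episode that follows the first into the past and the second into the future.

Our contributions are as follows:

1. We determine the limiting Bayes forecast of every bounded outcome at all but countably many exponential resolutions (Theorem 4.1).
2. We compute the worst-case selection bias left by a video and characterize when the adjustment formula is valid (Theorem 4.2).
3. We derive cross-world conditional independence for conservative scenes without any mixing assumption (Theorem 4.3).

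## 2 Related Works

**Retrospective queries: bounds and cross-world assumptions.** Single-world laws generally give only bounds on probabilities of causation (Tian & Pearl, 2000), and Dawid (2000) criticizes assumptions on joint potential outcomes as untestable. Recent work specifies a cross-world correlation (Bodik, 2026) or obtains conditional independence from intrinsically random mechanisms (Watson & Beckers, 2026). Our mechanisms are deterministic, and independence is a conclusion.

**Predictability: horizons and partial observation.** Aurell et al. (1997) argue that predictability need not be governed by the largest exponent. Wormell (2022) studies forecasting from a fixed, exact partial observation. Ledrappier & Young (1985) decompose entropy along the hierarchy of fast unstable leaves. We show that this hierarchy also determines the optimal forecasts themselves. The observation that Gaussian noise hides asymptotic orbits appears in Lalley (1999).

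**Joint dynamics: scales and finite-time leaves.** Berend (1985) studies joint mixing of group endomorphisms. Bergelson & Son (2022) prove joint mixing for suitably mixing interval maps with distinct entropies, by separating scales. Theorem 4.3 concerns conditional laws in any dimension and permits equal exponents. Our splicing follows Hopf's argument and uses finite-time foliations, an idea we take from Burns & Wilkinson (2010) and Dolgopyat, Kanigowski & Rodriguez Hertz (2024). The latter authors prove absolute continuity of such foliations at exponentially small scales. We place the construction at an arbitrary positive spectral gap and prove the version we need.

## 3 Problem Formulation

In this section, we define the scene, the camera and the causal target.

**Problem setup.** The state $X$ lies in a closed smooth $d$-dimensional manifold $M\subset\mathbb R^N$. The ambient coordinates are the pixel values of a frame. A frame may be a short clip, so that velocities are visible. Without intervention, the state evolves by a map $f$. Action $0$ means doing nothing, and its outcome at horizon $n$ is
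$$Y_n(0)=\phi(f^nX),$$
where $\phi$ is bounded and Borel. We observe a video $V_n$, an action $A_n$ from a finite set, and $Y_n=Y_n(A_n)$. Co-actions are included in $A_n$.

**Event-level objective.** For a factual event $\mathcal E_n=\{A_n=a_0,\ Y_n=y_0,\ V_n\in B_n\}$ with $a_0\ne0$, we compare
$$\psi_n=\mathbb E[Y_n(0)\mid\mathcal E_n],\qquad 
\psi_n^{\rm adj}=\mathbb E\big[\mathbb E[Y_n\mid A_n=0,V_n]\,\big|\,\mathcal E_n\big].$$
The second quantity is VCU's identification formula, with the whole video serving as the scene.

**Assumptions.** Our assumptions concern the physics and the camera.

**Assumption 3.1** (Smooth steady state). *The map $f$ is a $C^2$ diffeomorphism of $M$. It preserves an SRB probability measure $\mu$, meaning one whose conditional measures on unstable manifolds are absolutely continuous. The law $\nu$ of $X$ satisfies $\nu\ll\mu$.*

This includes every invariant probability with a volume density, as well as the SRB measures of dissipative attractors. Zero exponents and nonergodic measures are allowed.

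**Assumption 3.2** (Video of exponent $\theta>0$). *The video is $V_n=(f^{-k}X+\sigma_{n,k}\xi_k)_{k\ge0}$, where the $\xi_k$ are standard Gaussian vectors, independent of each other and of $X$. For some constant $C$,*
$$\sigma_{n,0}\le Ce^{-\theta n},\qquad \inf_k\sigma_{n,k}\ge C^{-1}e^{-\theta n}.$$
*The value $\sigma_{n,k}=\infty$ denotes a missing frame.*

**Fast leaves.** Let $T_xM=\bigoplus_\lambda E_\lambda(x)$ be the Oseledets splitting by Lyapunov exponents, with partial sums $E_{<\theta}$ and $E_{>\theta}$. Call $\theta>0$ *regular* if it is $\mu$-almost nowhere an exponent. All but countably many values are regular. Define
$$x\sim_\theta y\iff\limsup_{k\to\infty}\frac1k\log|f^{-k}x-f^{-k}y|<-\theta .$$
For almost every $x$, and $\theta$ not an exponent at $x$, the class of $x$ is an immersed manifold tangent to $E_{>\theta}(x)$. It depends only on the spectral gap containing $\theta$ (Ruelle, 1979). We call it a *fast leaf*.

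A function $w$ is *$\theta$-invariant* if $w(x)=w(y)$ whenever $x\sim_\theta y$ and both points lie outside some fixed $\mu$-null set. Such functions define a $\sigma$-algebra $\mathcal I_\theta$, which increases with $\theta$. We write
$$\phi_\theta=\mathbb E_\mu[\phi\mid\mathcal I_\theta].$$

## 4 Methodology

We first determine what the video predicts, and then apply the answer to confounding and cross-world dependence. Proofs are in the Appendix.

### 4.1 Forecasting from Pre-action Video

**Theorem 4.1** (Lyapunov staircase). *Under Assumptions 3.1 and 3.2, for every regular $\theta$,*
$$\mathbb E[\phi(f^nX)\mid V_n]-\phi_\theta(f^nX)\longrightarrow0\quad\text{in }L^2. \tag{1}$$
*Moreover, for $0<\theta<\theta'$, we have $\phi_\theta=\phi_{\theta'}$ almost everywhere on the set with no exponent in $[\theta,\theta']$. On the set where all exponents are below $\theta$, we have $\phi_\theta=\phi$.*

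For $\nu=\mu$, the Bayes risk therefore tends to $\|\phi-\phi_\theta\|_{L^2(\mu)}^2$. If $\mu$ is ergodic, this is a step function of $\theta$, with at most one jump per positive exponent. Between jumps, an exponentially better camera gives no asymptotic improvement. The entire infinite past also gives no improvement over one frame.

Below the smallest positive exponent, $\mathcal I_\theta$ is the Pinsker algebra, the largest factor of zero entropy (Ledrappier & Young, 1985, Theorem B). The staircase thus runs from the zero-entropy part of the scene to the complete state.

### 4.2 Removing Confounding

Let $\tau>\theta$. Call a sequence of events *$\tau$-readable* if, with probability tending to one, their indicators agree with randomized functions of $V_n$ and a second video of exponent $\tau$ with independent noise. Use the same term for variables with values in a fixed finite set.

Any action chosen from observations of exponent $\tau$ is readable. So is a factual outcome $\mathbb I\{g_n(X)>0\}$ if $g_n$ is $e^{\tau'n}$-Lipschitz for some $\tau'<\tau$ and $P(|g_n(X)|\le e^{-cn})\to0$ for every $c>0$. The post-action dynamics may be dissipative and nonstationary.

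**Theorem 4.2** (Validity of video adjustment). *Suppose Assumptions 3.1 and 3.2 hold with $\nu=\mu$, and let $\theta<\tau$ be regular.*

*(a) Every $\tau$-readable sequence of events satisfies*
$$\limsup_n\Big|\mathbb E\big[\mathbb I_{\mathcal E_n}\big(Y_n(0)-\mathbb E[Y_n(0)\mid V_n]\big)\big]\Big|\le\tfrac12\|\phi_\tau-\phi_\theta\|_{L^1(\mu)},$$
*and some such sequence attains equality.*

*(b) Consider all models in which $A_n$ and $Y_n(a_0)$ are $\tau$-readable, $P(A_n=0\mid V_n)$ is bounded away from zero, and $\liminf P(\mathcal E_n)>0$. Then $\psi_n-\psi_n^{\rm adj}\to0$ in every such model if and only if $\phi_\tau=\phi_\theta$.*

The camera may therefore be exponentially less precise than the actor. It only needs to stand on the same step.

### 4.3 Deriving Cross-world Independence

The factual outcome may require a resolution several steps above the camera's. For conservative scenes, we can treat this case too.

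Give each action $a$ a $C^2$ diffeomorphism $f_a$ preserving a probability $\mu_a\ll\mathrm{vol}$, and a bounded Borel outcome $Y_n(a)=\phi_a(f_a^nX)$. A smooth invertible kick $h$ followed by $f$ fits this model with $f_a=h^{-1}fh$ and $\phi_a=\phi\circ h$.

The *Lyapunov covector space* $C^a_\lambda(x)$ is the annihilator of $\bigoplus_{\lambda'\ne\lambda}E^a_{\lambda'}(x)$. It is zero if $\lambda$ is not an exponent of world $a$. Call $x$ *nonresonant* if, for every $\lambda>\theta$, the sum $\sum_aC^a_\lambda(x)$ is direct.

**Theorem 4.3** (Conditional independence). *Let $\nu\ll\mu_a$ for all $a$, let $\theta$ be regular for every world, and let $S_n=X+e^{-\theta n}\xi_0$ be one frame. On the event that $X$ is nonresonant,*
$$\mathbb E\Big[\prod_aY_n(a)\,\Big|\,S_n\Big]-\prod_a\mathbb E[Y_n(a)\mid S_n]\longrightarrow0\quad\text{in probability}.$$

Taking indicator outcomes gives VCU's Assumption 3.4 in the limit. Nonresonance holds automatically if the worlds have pairwise disjoint positive spectra, and each spectrum is a property of a single world.

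## 5 Examples

**Toral automorphisms.** For an automorphism $F$ of $\mathbb T^d$ with Haar measure, the fast leaves are translates of $E_{>\theta}$. Hence $\phi_\theta$ retains exactly the Fourier modes that annihilate $E_{>\theta}$. Products of hyperbolic automorphisms of $\mathbb T^2$ have a step at every positive exponent. If the characteristic polynomial is irreducible, there is no proper nonzero invariant rational subspace, so the only step is at the largest exponent.

**Dissipative attractors.** Suppose $\mu$ has trivial Pinsker algebra, as for a mixing Axiom A attractor, and $\tau$ is below its positive exponents. In the setting of Theorem 4.2(b), $\psi_n\to\int\phi\,d\mu$. For binary outcomes, the probability of necessity tends to $1-\int\phi\,d\mu$ under every such policy.

**Generic kicks.** If $f$ is symplectic, each positive exponent has multiplicity at most $d/2$. Let $h$ be a random diffeomorphism such that $(h(x),Dh(x))$ has a density for every $x$. By Fubini's theorem, for almost every $h$ we have $C_\lambda(x)\cap Dh(x)^{\top}C_\lambda(hx)=0$ for almost every $x$ and all $\lambda>0$. Theorem 4.3 then applies with Liouville measure, even if regular and chaotic motion coexist.

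**Necessity of nonresonance.** Let each world be a hyperbolic toral automorphism $F_a$ whose $d$ eigenvalues have distinct moduli. Take $\nu$ to be Haar measure and $\theta$ below all positive exponents. A resonance gives covectors $k_a$, not all zero, with $\sum_ak_a=0$ and $k_aF_a^2=e^{2\lambda}k_a$. Thus $\sum_ak_aF_a^{2j}=0$ for all $j$. These equations are rational, so they also have a nonzero integer solution. For that solution, the outcomes $\exp(2\pi i\,k_aF_a^nX)$ have product one at every even horizon, while the product of their forecasts tends to zero by (1). In this class, nonresonance is therefore necessary as well as sufficient.

## 6 Conclusion

In a smooth physical steady state, the long-horizon information in a video is described by fast unstable leaves and changes only at Lyapunov exponents. This description gives an exact criterion for video adjustment and a dynamical derivation of cross-world conditional independence.

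## 7 Discussion

The results are asymptotic and give no convergence rate. They do not describe the transition when $\theta$ equals an exponent. The camera sees the whole state up to noise, so occlusion is excluded, and smoothness excludes hard collisions.

Theorems 4.1 and 4.2 allow dissipation, but Theorem 4.3 does not. An action that moves an attractor typically leaves the initial law singular to the new steady state. We leave the general cross-world problem in that setting open.

# A Technical Appendix

We first collect standard tools and construct the discs used for splicing. We then prove the three theorems in order.

## A.1 Preliminaries

We use the following facts from Pesin theory (Ruelle, 1979; Ledrappier & Young, 1985; Barreira & Pesin, 2007). Fix $\gamma>0$. Up to a null set, the points where $\gamma$ is not an exponent form a countable disjoint union of Borel *blocks* $\Lambda$. Each block has constants $C$, $0<\delta<\gamma/2$ and $0<\alpha\le1$, and fixed dimensions $s=\dim E_{<\gamma}$ and $q=\dim E_{>\gamma}$, with these properties.

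**(P1) Lyapunov charts.** There are charts $\Phi_y$ from $\mathbb R^s\times\mathbb R^q$, measurable in $y$, with $\Phi_y(0)=y$ and $C^2$ norm at most $C$. The derivative $D\Phi_y(0)$ sends the two factors to $E_{<\gamma}(y)$ and $E_{>\gamma}(y)$. For $x\in\Lambda$ and $k\ge0$, put $\ell_k=Ce^{\delta k}$. Then $\|D\Phi_{f^kx}(0)^{-1}\|\le\ell_k$. The map $F_k=\Phi_{f^{k+1}x}^{-1}f\Phi_{f^kx}$ is defined on the ball of radius $\ell_k^{-1}$, satisfies $\operatorname{Lip}(DF_k)\le\ell_k$, and has
$$DF_k(0)=\operatorname{diag}(P_k,Q_k),\qquad\|P_k\|\le e^{\gamma-2\delta},\qquad\|Q_k^{-1}\|\le e^{-\gamma-2\delta}.$$

**(P2) Plaques.** The block is relatively compact in a smooth chart with coordinates $(u,b)$ in a product of balls of $\mathbb R^s\times\mathbb R^q$. On $\Lambda$, the space $E_{<\gamma}$ has slope at most $1/4$ over the $u$-coordinates. The block is covered by a measurable family of disjoint *plaques* $u=\Gamma_\omega(b)$, with slopes at most $1/4$ and bounded $C^{1+\alpha}$ norms. Each plaque lies in one $\sim_\gamma$ class and is tangent to $E_{>\gamma}$ at points of $\Lambda$.

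**(P3) Absolute continuity.** Let $\kappa$ be the image of $\mu|_\Lambda$ under the plaque label. Then $\mu|_\Lambda\ll\varrho:=\kappa(d\omega)\,db$. This is the fact that an SRB measure also has absolutely continuous conditionals on fast leaves. It follows from the partial entropy formula of Ledrappier & Young (1985, Part II) and the equality case of the leafwise entropy inequality (Brown, Rodriguez Hertz & Wang, 2023).

**(P4) Hölder continuity.** Both $E_{<\gamma}$ and $E_{>\gamma}$ are $\alpha$-Hölder on $\Lambda$ (see also Araújo, Bufetov & Filip, 2016).

When $q=0$, plaques are points and empty determinants equal one.

For a finite measure $m$ on $M$, call random points $Z_n$ *$m$-diffuse* if $m(B_n)\to0$ implies $P(Z_n\in B_n)\to0$.

**Lemma A.1** (Changing points and priors).

*(a) If $Z_n,Z_n'$ are $m$-diffuse and $|Z_n-Z_n'|\to0$ in probability, then $g(Z_n)-g(Z_n')\to0$ in probability for every real Borel $g$.*

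*(b) If also $Z_n'\sim\nu\ll m$, then $Z_n$ is $\nu$-diffuse.*

*(c) If $\nu'\ll\nu$ and $|g_n|\le1$, then $\mathbb E_{\nu'}[g_n(X)\mid V_n]-\mathbb E_\nu[g_n(X)\mid V_n]\to0$ in $L^1$ under $\nu'$.*

*Proof.* (a) By Lusin's theorem, $g$ agrees with a continuous function outside a set of arbitrarily small $m$-measure. By diffuseness, the limiting probability that either point lies in this set is arbitrarily small.

(b) Apply (a) to $p=d\nu/dm$, which is positive at $Z_n'$. Then use $m(B_n\cap\{p\ge c\})\le\nu(B_n)/c$ and let $c\downarrow0$.

(c) Let $p=d\nu'/d\nu$. By Bayes' rule, the $L^1$ difference is at most $\mathbb E_\nu|p(X)-\mathbb E_\nu[p(X)\mid V_n]|$. This tends to zero for continuous $p$, because the frame with $k=0$ converges to $X$. The general case follows by $L^1$ approximation. $\square$

## A.2 Slow Discs

Fix a block. Choose measurably a rational $q\times N$ matrix $\beta(y)$ with
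$$\|\beta(y)D\Phi_y(0)-(0,I)\|\le\tfrac14,\qquad\|\beta(y)\|\le2\|D\Phi_y(0)^{-1}\|.$$
There are countably many possible values. By invariance of $\mu$, if $Z_n$ is $\mu$-diffuse, then $\beta(f^nZ_n)$ is *tight*: it lies in a fixed finite set with limiting probability as close to one as desired.

**Lemma A.2** (Slow discs). *Let $r=r_n=O(e^{-\gamma n})$. For $x\in\Lambda$, fix $\beta=\beta(f^nx)$ and put $\Theta=(u,\beta f^n)$. For large $n$ and $|v|\le r$, the flow of $(D\Theta)^{-1}(v,0)$ from $x$ exists up to time one. Its endpoint $z_x(v)$ satisfies*
$$\Theta(z_x(v))=\Theta(x)+(v,0).$$
*Uniformly in $x\in\Lambda$ and $z\in\Sigma_x:=\{z_x(v):|v|\le r\}$,*
$$|f^nz-f^nx|=O(e^{-\delta n}), \tag{2}$$
$$D(\beta f^n)(z)=G(z)\big(J_x+O(e^{-\delta n})\big),\qquad\frac{\det G(z)}{\det G(x)}=1+O(e^{-\delta n}). \tag{3}$$
*Here $G(z)$ is an invertible $q\times q$ matrix, and $J_x=(0,I)D\Phi_x(0)^{-1}$ has kernel $E_{<\gamma}(x)$. In particular, $\Sigma_x$ is a $C^1$ graph over a $u$-ball, with slope at most $1/3$.*

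*Proof.* Let $K$ be a constant chosen below. Call $z$ *near* if $\zeta_0=\Phi_x^{-1}z$ and its iterates $\zeta_{k+1}=F_k(\zeta_k)$ satisfy
$$|\zeta_k|\le Kre^{(\gamma-2\delta)k},\qquad0\le k\le n.$$
Put $\eta_k=\ell_kKre^{(\gamma-2\delta)k}$. Then $\sum_{k\le n}\eta_k=O(Ke^{-\delta n})$. For large $n$, the near points form a compact set whose iterates stay inside the domains of the $F_k$. At a near point,
$$DF_k(\zeta_k)=\operatorname{diag}(P_k,Q_k)+O(\eta_k).$$

Write $\beta D\Phi_{f^nx}(\zeta_n)=G_n(L_n,I)$. This matrix is within $O(\eta_n)$ of its value at $z=x$. Hence $\|L_n\|\le1$, and $\det G_n$ varies by a factor $1+O(\eta_n)$. Define matrices backwards by
$$(L_{k+1},I)\,DF_k(\zeta_k)=G_k(L_k,I).$$
If $\|L_{k+1}\|\le1$, then $G_k=Q_k+O(\eta_k)$ is invertible and $L_k=G_k^{-1}(L_{k+1}P_k+O(\eta_k))$. By induction,
$$\det G_k=(1+O(\eta_k))\det Q_k,\qquad\|L_k\|\le e^{-4\delta}\|L_{k+1}\|+O(\eta_k)\le1.$$
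Thus $\|L_0\|=O(Ke^{-\delta n})$, and
$$D(\beta f^n)(z)=G_n\cdots G_0\,(L_0,I)\,D\Phi_x^{-1}(z).$$
This proves (3) at near points, and (2) follows from the definition of nearness. By (P2), $D\Theta$ is invertible at these points, and $(D\Theta)^{-1}(v,0)$ has length $O(r)$.

This vector lies in the kernel of $D(\beta f^n)$. Its image in the $k$th chart therefore has the form $(p_k,-L_kp_k)$, with
$$|p_{k+1}|\le\big(e^{\gamma-2\delta}+O(\eta_k)\big)|p_k|.$$
For large $n$, that image has length at most $C_0re^{(\gamma-2\delta)k}$, where $C_0\ge1$ does not depend on $K$. Choose $K=2C_0$. Up to time one, a flow line that has remained near uses at most half of each allowed displacement. By continuity and compactness, it remains near and exists up to time one. $\square$

## A.3 The Staircase

In this subsection $X\sim\mu$, until the last proof.

**Proposition A.3** (Unpredictable part). *If $\phi_\theta=0$, then $\mathbb E[\phi(f^nX)\mid V_n]\to0$ in $L^2$. This holds for every $\theta>0$.*

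*Proof.* Call an exchangeable pair $(Z,Z')$ a *leaf coupling* if its marginals are $\mu$ and $Z\sim_\theta Z'$ almost surely. Let $\mathcal Kg(Z)=\mathbb E[g(Z')\mid Z]$. Let $V_n,V_n'$ be videos of $f^{-n}Z,f^{-n}Z'$. Given the pair, their Gaussian laws have total variation distance at most
$$Ce^{\theta n}\Big(\sum_{k\ge n}|f^{-k}Z-f^{-k}Z'|^2\Big)^{1/2},$$
which tends to zero almost surely. For bounded $g$, uniformly over $|\chi|\le1$, exchangeability gives
$$\mathbb E[\chi(V_n)\mathcal Kg(Z)]=\mathbb E[\chi(V_n')g(Z)]=\mathbb E[\chi(V_n)g(Z)]+o(1).$$
So the forecast of $g-\mathcal Kg$ tends to zero. The same holds on the closed span of these functions over all leaf couplings, since conditional expectation is a contraction.

It remains to show that a Borel $w\in L^2(\mu)$ orthogonal to this span is $\theta$-invariant. Each $\mathcal K$ is self-adjoint, so $\mathcal Kw=w$. Hence $w(Z)=w(Z')$ almost surely for every leaf coupling. Put
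$$R=\{(x,y):x\sim_\theta y,\ w(x)\ne w(y)\}.$$
No coupling of $\mu$ with itself charges $R$. Otherwise we could restrict it to $R$, symmetrize, and put the missing marginal mass on the diagonal, obtaining a leaf coupling that charges $R$.

Kellerer's (1984) duality theorem states that, for Borel $R$, the supremum of $\pi(R)$ over couplings $\pi$ equals
$$\inf\{\mu(B)+\mu(B'):R\subset(B\times M)\cup(M\times B')\}.$$
Choose covers $(B_j,B_j')$ of cost at most $2^{-j}$. Every pair in $R$ has a coordinate in the null set $\limsup_j(B_j\cup B_j')$. Thus $w$ is $\theta$-invariant. $\square$

**Proposition A.4** (Predictable part). *If $\theta$ is regular and $w$ is bounded and $\theta$-invariant, then $\mathbb E[w(f^nX)\mid V_n]-w(f^nX)\to0$ in $L^2$.*

*Proof.* It suffices to use the single frame $S=X+\sigma_{n,0}\xi_0$. Put $r=e^{-\theta n}$, and let $X'$ be a conditionally independent copy of $X$ given $S$. Since
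$$2\,\mathbb E\operatorname{Var}(w(f^nX)\mid S)=\mathbb E|w(f^nX)-w(f^nX')|^2,$$
we must show that the last difference vanishes in probability. We have $X'\sim\mu$ and $|X-X'|=O_P(r)$. By Lemma A.1(a), the two points lie in the same block for $\gamma=\theta$ with probability tending to one. It suffices to work on the event that they lie in a fixed block $\Lambda$.

*Step 1: smoothing along a plaque.* Fix $\varepsilon>0$, and let $e$ be independent and uniform in the unit ball of $\mathbb R^q$. If $X'\in\Lambda$, move it along its plaque by adding $\varepsilon re$ to its $b$-coordinate. Otherwise leave it fixed. Call the result $X''$.

By (P3) and continuity of translations in $L^1(\varrho)$, the law of $X''$ tends to $\mu$ in total variation. Moving the center of the Gaussian frame from $X'$ to $X''$ costs $O(\varepsilon)$ in total variation. Also, $X$ is generated from $S$ by the same kernel in both cases. Hence the laws of $(S,X,X')$ and $(S,X,X'')$ differ by $O(\varepsilon)+o(1)$.

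It is therefore enough, for each fixed $\varepsilon$, to prove $w(f^nX)-w(f^nX'')\to0$ in probability on
$$\mathcal G_n=\{X,X''\in\Lambda,\ |X-X''|\le Kr,\ \beta(f^nX'')\in\mathcal B\},$$
where $K$ is any constant and $\mathcal B$ is any finite set.

*Step 2: splicing.* Apply Lemma A.2 with radius a sufficiently large multiple of $Kr$. If $y\in\Lambda$ and $|y-X|\le Kr$, the slope bounds and the contraction principle show that $\Sigma_y$ meets the plaque of $X$ in exactly one point $H(y)$. This point is within $O(Kr)$ of $X$. On $\mathcal G_n$, put $Z=H(X'')$. Then
$$f^nZ\sim_\theta f^nX,\qquad|f^nZ-f^nX''|=O(e^{-\delta n}). \tag{4}$$

*Step 3: the spliced point is typical.* Condition on $(X,X')$ and fix $\beta\in\mathcal B$. Consider $H$ on those points $y$ of Step 2 that lie on the plaque of $X'$ and have $\beta(f^ny)=\beta$.

This restriction is injective. Indeed, two intersecting discs with the same $\beta$ agree over the intersection of their $u$-balls, because that intersection is connected and $\Theta$ is a local diffeomorphism along the discs. Thus $H(y)=H(y')$ implies $y'\in\Sigma_y$. A disc meets a plaque at most once, so $y'=y$.

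The point $z_y(v)$ is jointly $C^1$ in $(y,v)$. By the implicit function theorem, $H$ is locally the restriction of a $C^1$ map between plaques satisfying $\beta f^n\circ H=\beta f^n$. Both plaques are uniformly transverse to $E_{<\theta}(y)$. Differentiating this identity and using (3) shows that the Jacobian of $H$ in the $b$-coordinates is bounded away from zero.

Given $(X,X')$, the point $X''$ has density $O((\varepsilon r)^{-q})$ on its plaque. Consequently, on $\mathcal G_n$, the conditional law of $Z$ has density at most $C'r^{-q}$ on an $O(Kr)$-ball around $X$ in the plaque of $X$. Here $C'$ may depend on $\varepsilon,K,\mathcal B$. Integrate over $X$ and use continuity of translations in $L^1(\varrho)$ again. Uniformly over Borel sets $B$,
$$P(\mathcal G_n,\ Z\in B)\le C''\mu(B)+o(1). \tag{5}$$
By invariance, the same bound holds for $f^nZ$.

*Step 4: comparing outcomes.* By (5), $f^nZ$ falls in the exceptional null set of $w$ with probability $o(1)$. So (4) gives $w(f^nZ)=w(f^nX)$ on $\mathcal G_n$, up to probability $o(1)$. Next approximate $w$ in $L^1(\mu)$ by a continuous function. Equations (4) and (5), together with the convergence of the law of $X''$, give
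$$\mathbb E\big[\mathbb I_{\mathcal G_n}|w(f^nZ)-w(f^nX'')|\big]\to0.$$
These two statements prove the claim. $\square$

*Proof of Theorem 4.1.* Apply Proposition A.3 to $\phi-\phi_\theta$ and Proposition A.4 to $\phi_\theta$. This proves (1) for $\nu=\mu$. Lemma A.1(c) and boundedness extend it to $\nu\ll\mu$.

For the remaining statements, let $B$ be any $f$-invariant set. The forecast of $\mathbb I_B(f^nX)=\mathbb I_B(X)$ is asymptotically exact at every positive exponent. Proposition A.3 gives $\|\mathbb I_B\|_2\le\|(\mathbb I_B)_\theta\|_2$, so $B\in\mathcal I_\theta$ for all $\theta>0$. The projections therefore commute with multiplication by $\mathbb I_B$.

On the invariant set with no exponent in $[\theta,\theta']$, the two families of fast leaves coincide, and so do the projections. Where all exponents are below $\theta$, the leaves are points and the projection is the identity. $\square$

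## A.4 Adjustment

*Proof of Theorem 4.2.* Let $m_n=\mathbb E[Y_n(0)\mid V_n]$, and let $m_n'$ be the forecast from both videos. Their precision-weighted average is a sufficient statistic and is a video of exponent $\tau$. By Theorem 4.1,
$$\mathbb E|m_n'-m_n|\longrightarrow\Delta:=\|\phi_\tau-\phi_\theta\|_{L^1(\mu)}.$$
For a readable event,
$$\mathbb E[\mathbb I_{\mathcal E_n}(Y_n(0)-m_n)]=\mathbb E[\mathbb I_{\mathcal E_n}(m_n'-m_n)]+o(1).$$
Since $m_n'-m_n$ has mean zero, the absolute value is at most $\Delta/2+o(1)$. The event $\{m_n'>m_n\}$ attains this value. This proves (a).

Suppose $\Delta=0$. Intersections of readable events with events determined by $V_n$ are readable. Applying (a) to the positive and negative parts gives
$$\mathbb E\big|\mathbb E[\mathbb I\{A_n=0\}(Y_n(0)-m_n)\mid V_n]\big|\to0.$$
By overlap, $\mathbb E[Y_n\mid A_n=0,V_n]-m_n\to0$ in $L^1$. Apply (a) once more to $\mathcal E_n$ and divide by $P(\mathcal E_n)$ to obtain $\psi_n-\psi_n^{\rm adj}\to0$.

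Suppose instead that $\Delta>0$. Choose $a_0$ with probability $3/4$ when $m_n'>m_n$ and $1/4$ otherwise, and choose $0$ with the remaining probability. Let $Y_n(a_0)\equiv y_0$ and $\mathcal E_n=\{A_n=a_0\}$. Then $\mathbb E[Y_n\mid A_n=0,V_n]\le m_n$, whereas
$$\mathbb E[\mathbb I_{\mathcal E_n}(Y_n(0)-m_n)]=\tfrac12\mathbb E(m_n'-m_n)^+\to\Delta/4.$$
Hence $\liminf(\psi_n-\psi_n^{\rm adj})\ge\Delta/4>0$. $\square$

## A.5 Conditional Independence

*Proof of Theorem 4.3.* By Lemma A.1(c), we may partition the nonresonant set into countably many Borel pieces and condition $\nu$ on each piece. We choose all auxiliary exponents from a countable dense set of values regular for every world.

*Step 1: localization.* We may assume that $\nu$ is concentrated on a set $\Lambda$, relatively compact in one chart, on which the distinct exponents above $\theta$, pooled over all worlds, satisfy
$$\theta=\gamma_0<\lambda_1(x)<\gamma_1<\dots<\lambda_j(x)<\gamma_j$$
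for fixed numbers $\gamma_i$. We may also assume that $\Lambda$ lies in one block for each world and each $\gamma_i$. Let $\alpha,\delta$ be the smallest of the block constants.

Along the orbits of $\Lambda$, Theorem 4.1 gives
$$\phi_a=(\phi_a)_\theta+\sum_{i=1}^j\big((\phi_a)_{\gamma_i}-(\phi_a)_{\gamma_{i-1}}\big).$$
Expand $\prod_aY_n(a)$ accordingly. By (1), the term $\prod_a(\phi_a)_\theta(f_a^nX)$ differs by $o(1)$ in $L^1$ from $\prod_a\mathbb E[Y_n(a)\mid S_n]$.

Every other term has a highest index $i\ge1$. It has the form $\prod_cw_c(f_c^nX)$, where each $w_c$ is bounded and $\gamma_i$-invariant in world $c$, and $(w_a)_{\gamma_{i-1}}=0$ for some $a$. Write
$$W_n=w_a\circ f_a^n,\qquad U_n=\prod_{c\ne a}w_c\circ f_c^n.$$
Gaussian averaging turns a function of $S_n$ bounded by one into an $e^{\theta n}$-Lipschitz function of $X$. It therefore suffices to prove
$$\mathbb E[(\chi_nW_nU_n)(X)]\to0 \tag{6}$$
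for every sequence of $e^{\theta n}$-Lipschitz functions with $|\chi_n|\le1$.

Let $N_c=E^c_{<\gamma_{i-1}}\oplus E^c_{>\gamma_i}$, the annihilator of $C^c_{\lambda_i}$. Nonresonance gives
$$N_a+\bigcap_{c\ne a}N_c=\mathbb R^d.$$
The dimensions are constant, so the corresponding decomposition of a vector can be chosen locally as a smooth function of these subspaces. By (P4), after subdividing $\Lambda$, every constant vector $e$ can be written as
$$e=v(x)+v'(x),\qquad v\in N_a,\quad v'\in\bigcap_{c\ne a}N_c, \tag{7}$$
with bounded $\alpha$-Hölder fields $v,v'$. Subdivide once more so that
$$\gamma_{i-1}<t<t'<\lambda_i(x)<t''<\gamma_i,\qquad t''-t<\min(\delta,\alpha\theta).$$

Theorem 4.1 now has two consequences. First, the forecast of $W_n(X)$ from a frame of exponent $t'$ tends to zero. Second, each $w_c(f_c^nX)$ is asymptotically predictable at exponent $t''$. Averaging that forecast over the noise gives $O(e^{t''n})$-Lipschitz functions $\bar w_{c,n}$ with
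$$w_c\circ f_c^n-\bar w_{c,n}\to0\quad\text{in }\nu\text{-measure}. \tag{8}$$

*Step 2: translations that preserve an outcome.* Put $r=e^{-tn}$. Divide the chart into cubes of side $nr$, and choose $x_I\in\Lambda\cap I$ in each cube $I$ meeting $\Lambda$. For a bounded field $v$, define $T_vx=x+rv(x_I)$ on $I$. Approximating the density of $\nu$ by its cube averages shows that the law of $T_vX$ tends to $\nu$ in total variation. It also shows that $T_vX$ stays in the cube of $X$ with probability tending to one. On that event, $T_{v'}T_vX=T_{v+v'}X$.

We claim that every bounded $\alpha$-Hölder section $v$ of $N_c$ satisfies
$$w_c(f_c^nT_vX)-w_c(f_c^nX)\to0\quad\text{in probability}. \tag{9}$$
By the composition rule, we may treat the two summands of $N_c$ separately. In each case, we construct a $\nu$-diffuse point $Z$ such that $w_c(f_c^nZ)-w_c(f_c^nX)\to0$ in probability and
$$|Z-T_vX|=O\big(r[(nr)^\alpha+e^{-\delta n}]\big)=o(e^{-t''n}). \tag{10}$$
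Applying (8) at the two $\nu$-diffuse points $Z$ and $T_vX$ then proves (9).

If $v\in E^c_{>\gamma_i}$, move $X$ along its $\gamma_i$-plaque, changing its $b$-coordinate by the $b$-component of $rv(x_I)$. Properties (P2) and (P4) give (10). For each cube, this map preserves $\varrho$, and the images of different cubes have bounded overlap. Thus $Z$ is $\varrho$-diffuse, and Lemma A.1(b) makes it $\nu$-diffuse. Invariance of $w_c$ gives $w_c(f_c^nZ)=w_c(f_c^nX)$ with probability tending to one.

If $v\in E^c_{<\gamma_{i-1}}$, use Lemma A.2 with $\gamma=\gamma_{i-1}$. Move $X$ along its slow disc, changing its $u$-coordinate by the $u$-component of $rv(x_I)$. Equation (3) gives (10). For a fixed cube and a fixed $\beta$, this is the time-one map of a $C^1$ vector field. It is injective, and its Jacobian $\det D\Theta(X)/\det D\Theta(Z)$ tends to one by (3). Bounded overlap and tightness of $\beta$ show that $Z$ is volume-diffuse, hence $\nu$-diffuse. Both $f_c^nZ$ and $f_c^nX$ are then $\mu_c$-diffuse. Equation (2) and Lemma A.1(a) give the required comparison of outcomes. This proves (9).

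*Step 3: averaging the other worlds.* Fix $e$ and decompose it as in (7). Replacing $X$ by $T_vX$ changes the expectation in (6) by $o(1)$. This translation asymptotically preserves $W_n$ by (9), and it preserves $\chi_n$ because $t>\theta$. A further translation by $v'$ asymptotically preserves $U_n$. Therefore
$$\mathbb E[(\chi_nW_nU_n)(X)]=\mathbb E[\chi_n(X)W_n(X)U_n(X+re)]+o(1).$$
Average over $e$ with a smooth, compactly supported probability density. By dominated convergence, the right side becomes $\mathbb E[W_n(X)g_n(X)]+o(1)$, where $g_n$ is uniformly bounded and $O(e^{tn})$-Lipschitz.

Extend $g_n$ to $\mathbb R^N$ with bounds of the same order. Since $t<t'$, replacing $X$ in $g_n(X)$ by a frame of exponent $t'$ costs $o(1)$. The forecast of $W_n(X)$ from that frame tends to zero. This proves (6) and the theorem. $\square$
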